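\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Fam}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Opt}{\operatorname{Opt}}

\title{Exact Limits of Universally Consistent Feature Selection\\ via Conditional Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

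\maketitle

\begin{abstract}
Conditional covariance minimization finds an optimal feature subset of a prescribed size with probability tending to one, without any smoothness assumption. We determine what else can be guaranteed for every distribution when the number $d$ of real-valued features is fixed. Consider a decision problem with finitely many actions, whose bounded loss depends on the distribution only through the differences between the squared prediction errors of nonempty feature subsets. We prove that a fixed function of the empirical conditional covariance traces matches the worst-case asymptotic risk of any given procedure, to any accuracy and at all values of these differences at once. The proof gives an exact criterion for a guarantee to be attainable. In particular, a relevant set known to lie in a family of nonempty sets can be recovered if and only if the family is an antichain. Without such knowledge, the best probability of recovery that can be guaranteed is exactly $1/d$. These two statements remain true for binary labels with a continuous regression function and a continuous, nearly uniform feature density.
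\end{abstract}

\section{Introduction}

A feature selection method is expected to answer several questions about a data set: which subset of a given size predicts the response best, whether other subsets do equally well, and how many features are needed. Nonparametric methods aim to answer them without a model for the response. In this work, we ask which answers can be \emph{universal}, meaning asymptotically valid for each fixed distribution. The sample size required may depend on the distribution in any way.

\citet{chen2017kernel} gave a universal answer to the first question. Their method, conditional covariance minimization (CCM), scores each subset by the trace of an empirical conditional covariance operator~\cite{fukumizu2009kernel}. Given a size $m$, the subset with the lowest score is optimal with probability tending to one. The theorem takes $m$ as an input, and it does not say which optimal subset is returned. Methods that also choose the size rely on further assumptions, such as smoothness or independence of the irrelevant features; see for example~\cite{azadkia2021simple,comminges2012tight,ruan2025compositional}.

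Work on conditional independence testing shows that some assumption is needed. \citet{shah2020hardness} ruled out tests with uniform level and nontrivial power. \citet{boeken2026topological} ruled out consistent finite-precision tests, using topological criteria that go back to \citet{dembo1994topological}. The result closest to ours is due to \citet{sutherland2026conditional}. Answering a question of \citet{gyorfi2023lossless}, she proved that a test with pointwise asymptotic level $\alpha$ has worst-case limiting power at most $\alpha$, and deduced that the sufficiency of a given feature subset cannot be tested consistently. She also showed that a fixed function of a consistently estimated dependence measure gives a test with some power. These results concern two hypotheses, one of which is a conditional independence. They do not describe the guarantees that lie between the possible one of \citet{chen2017kernel} and the impossible one of full recovery.

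We describe all such guarantees, for decision problems with finitely many actions that depend on the differences between the prediction errors of nonempty subsets. Theorem~\ref{thm:flags} gives a necessary and sufficient condition for a guarantee to be attainable. Theorem~\ref{thm:complete} shows that every procedure can be replaced, at arbitrarily small cost, by one that sees only the CCM scores and does not even know the sample size. We then compute the exact limits for several problems. The input $m$ turns out to be a smallest possible piece of side information for recovering the relevant features, and no universally consistent selector can be made to converge to a single optimal subset.

\section{Formulating universal guarantees}

Fix $d\ge2$, write $[d]=\{1,\dots,d\}$, and let $\N$ be the family of nonempty subsets of $[d]$. We observe $n$ independent samples from the law $P$ of a pair $(X,Y)$ with $X\in[0,1]^d$. We first describe the quantities on which a selection is judged, and then the guarantees that a method may offer.

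\subsection{From a prediction perspective}

The prediction error of a subset $T$ and its excess over the full feature set are
\begin{align}
\Q_P(T)=\E\big(Y-\E[Y\mid X_T]\big)^2
\quad\text{and}\quad
D_P(T)=\Q_P(T)-\Q_P([d]).
\end{align}
We call the vector $D_P=(D_P(T))_{T\in\N}\in\R^{\N}$ the \emph{profile} of $P$. It determines the optimal subsets of each positive size and the cost of deleting any proper subset of the features.

Our results hold for either of two models $\PP$.
\begin{itemize}
\item \emph{Regression:} all laws with $Y\in\R$ and $\E Y^2<\infty$.
\item \emph{Classification:} all laws with $Y\in\{-1,1\}$ and $\Q_P([d])>0$.
\end{itemize}
Let $\D$ be the set of $q\in\R^{\N}$ with $q([d])=0$ and $q(T)\ge q(T')$ whenever $T\subseteq T'$. For classification we also require $\max_T q(T)<1$. Every profile lies in $\D$, and the construction in Appendix~\ref{app:construction} shows that every point of $\D$ is a profile.

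\subsection{From a decision perspective}

Let $\A$ be a finite set of actions, and let $\Delta(\A)$ be the simplex of distributions on $\A$ with the total variation distance. A \emph{procedure} is a sequence of measurable, possibly randomized maps from $n$ samples to $\A$. We write $\mu_n(P)\in\Delta(\A)$ for the law of its output under $P$. There is no restriction on computation.

A \emph{task} is a finite family of pairs $(E_i,\Gamma_i)_{i\in I}$. Here $E_i\subseteq\D$ is an arbitrary set of profiles, and $\Gamma_i\subseteq\Delta(\A)$ is nonempty, closed and convex. A procedure \emph{solves} the task if
\begin{align}
\dist\big(\mu_n(P),\Gamma_i\big)\to0
\quad\text{for all $i\in I$ and all $P\in\PP$ with $D_P\in E_i$.}
\end{align}
Equivalently, every limit point of $\mu_n(P)$ lies in $\Gamma_i$. The sets $\Gamma_i$ can express a probability of success, the level and power of a test, or a false discovery rate. The sets $E_i$ need not cover $\D$, so a task can also express prior knowledge.

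\section{Conditional covariance scores}

Fix a bounded continuous kernel $k$ on $[0,1]^d$. Let $x^T$ be the vector $x$ with the coordinates outside $T$ set to zero, and let $H_T$ be the reproducing kernel Hilbert space (RKHS) of $k(x^T,\tilde x^T)$. We assume that $H_T+\R$ is dense in the square-integrable functions of $X_T$, for every $T$ and every law of $X$. The Gaussian kernel is an example. With $\mathbf y$ the centered response vector and $G_T$ the centered Gram matrix of $H_T$, the CCM score is
\begin{align}
\hat\Q_n(T)=\varepsilon_n\,\mathbf y^{\top}(G_T+n\varepsilon_nI_n)^{-1}\mathbf y .
\end{align}
Throughout, we take $\varepsilon_n\to0$ and $\varepsilon_n\sqrt n\to\infty$, and put $\hat D_n(T)=\hat\Q_n(T)-\hat\Q_n([d])$. The next lemma underlies the consistency results of~\cite{chen2017kernel,fukumizu2009kernel}. The appendix includes a short proof for completeness.

\begin{lemma}\label{lem:ccm}
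For every $P\in\PP$, we have $\hat D_n\to D_P$ in probability.
\end{lemma}

A \emph{plug-in rule} draws its action from $g(\hat D_n)$, where $g:\R^{\N}\to\Delta(\A)$ is a Borel map that does not depend on $n$. Minimizing the score over subsets of size $m$ is one such rule. Our theorems use the scores only through Lemma~\ref{lem:ccm}, so they also apply to any other universally consistent estimate of the profile.

\section{Main results}

Given sets $(E_i)_{i\in I}$ and distinct indices $i_1,\dots,i_h$, define recursively
\begin{align}
\langle i_h\rangle=E_{i_h},
\qquad
\langle i_1,\dots,i_h\rangle=E_{i_1}\cap\cl\langle i_2,\dots,i_h\rangle ,
\end{align}
where $\cl$ is closure in $\R^{\N}$. We call $(i_1,\dots,i_h)$ a \emph{flag} if $\langle i_1,\dots,i_h\rangle\ne\emptyset$. Thus some profile in $E_{i_1}$ can be moved into $E_{i_2}$ by an arbitrarily small perturbation, from there into $E_{i_3}$ in the same way, and so on. The following topological lemma shows that flags are the only obstruction to separating the sets $E_i$.

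\begin{lemma}\label{lem:separation}
For any finite family $(E_i)_{i\in I}$ of subsets of $\R^{\N}$, there are open sets $O_i\supseteq E_i$ with the following property. If $J\subseteq I$ is nonempty and $\bigcap_{i\in J}O_i\neq\emptyset$, then some ordering of $J$ is a flag.
\end{lemma}

Our main theorem says that access to the whole sample removes none of these obstructions.

\begin{theorem}[Attainable Guarantees]\label{thm:flags}
In either model, the following are equivalent for every task.
\begin{enumerate}
\item[(a)] Some procedure solves the task.
\item[(b)] For every flag $(i_1,\dots,i_h)$, we have $\Gamma_{i_1}\cap\dots\cap\Gamma_{i_h}\neq\emptyset$.
\item[(c)] Some plug-in rule solves the task.
\end{enumerate}
\end{theorem}

All proofs are in the appendix. The lower bound (a)$\Rightarrow$(b) uses laws under which $X$ has a density and $Y$ takes two values. We write a secret sharing of the label into remote binary digits of the features. This lowers the errors of all nonempty subsets to exactly prescribed values, while changing the behavior of the procedure at a given sample size as little as we wish. A category argument then commits the procedure to $\Gamma_{i_1}$ on a family of laws that is rich enough for the argument to be repeated inside it, once for each step of the flag.

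Several of these ingredients are borrowed. Hiding information in remote digits is the device of \citet{shah2020hardness}. Gluing oscillating components on disjoint regions, followed by a diagonal or category argument, is the method of \citet{sutherland2026conditional}, and the commitment step resembles the locking sequences of \citet{blum1975toward}. The sharing scheme is a standard one~\cite{benaloh1988generalized}. \citet{cover1977possible} showed that every monotone ordering of feature subsets by Bayes error can occur. What we add is exact control of the whole profile during the hiding, the iteration along flags, and the matching converse.

We next pass to arbitrary bounded losses. For $L:\A\times\D\to[0,1]$, the \emph{asymptotic risk} of a procedure at a profile $q$ is
\begin{align}
R(q)=\sup_{P\in\PP:\,D_P=q}\ \limsup_{n\to\infty}\ \sum_{a\in\A}\mu_n(P)(a)\,L(a,q).
\end{align}
The loss need not be continuous or even measurable in $q$.

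\begin{theorem}[Completeness of Plug-in Rules]\label{thm:complete}
Let $\A$ be finite and $L:\A\times\D\to[0,1]$. For every procedure with asymptotic risk $R$ and every $\delta>0$, there is a plug-in rule whose asymptotic risk is at most $R(q)+\delta$ for all $q\in\D$.
\end{theorem}

Theorem~\ref{thm:flags} also settles which functions of the profile can be estimated.

\begin{corollary}\label{cor:continuous}
Let $F:\D\to\R$. Some estimator converges in probability to $F(D_P)$ for every $P\in\PP$ if and only if $F$ is continuous on $\D$.
\end{corollary}

For a discrete target we can measure the failure exactly. Let $F$ map a nonempty set $\D_0\subseteq\D$ onto a finite set. Its \emph{height} is the maximal length of a flag of its level sets. A procedure that outputs a list of values \emph{guarantees coverage $c$} if the list contains $F(D_P)$ with probability at least $c-o(1)$, for each $P\in\PP$ with $D_P\in\D_0$.

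\begin{corollary}\label{cor:list}
If $F$ has height $h$, then the largest coverage that can be guaranteed with lists of at most $\ell\ge1$ values is $\min\{1,\ell/h\}$. A plug-in rule attains it.
\end{corollary}

For $\ell=1$, the optimal probability of a correct answer is therefore always the reciprocal of an integer. \citet{pitt1989probabilistic} found the same phenomenon in inductive inference.

\paragraph{Why the profile consists of differences.}
Minimal prediction errors cannot be estimated at a universal rate; see \citet{antos1999lower} for the Bayes error. This fact alone does not imply results like ours. In classification, one can decide consistently whether $\Q_P([d])<1/2$: fit a universally consistent predictor with values in $[-1,1]$ on half of the data, and compare its error on the other half with $1/2-n^{-1/4}$. One can also decide whether $\Q_P(\emptyset)=\Q_P([d])$, since this is independence of $X$ and $Y$~\cite{gretton2010consistent}. Corollary~\ref{cor:continuous} would thus be false if the profile included either the absolute errors or the empty set.

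\section{Consequences for feature selection}

\subsection{A prescribed number of features}

For $1\le m<d$, let $\Opt_m(q)$ be the family of subsets of size $m$ that minimize $q$. CCM returns a subset $\hat T_n$ of size $m$ such that
\begin{align}\label{eq:consistent}
P\big(\hat T_n\in\Opt_m(D_P)\big)\to1\quad\text{for every }P\in\PP .
\end{align}
One might hope to break ties so that $\hat T_n$ converges to one optimal subset, which could depend on $P$ in any way. This is impossible for every method.

\begin{theorem}\label{thm:oscillation}
Let $1\le m<d$. For every procedure satisfying \eqref{eq:consistent}, there is a single law $P\in\PP$ such that
\[
\limsup_{n\to\infty}P(\hat T_n=T)=1\quad\text{for each of the $\textstyle\binom dm$ subsets $T$ of size $m$.}
\]
\end{theorem}

One might instead try to report all of the optimal subsets.

\begin{corollary}\label{cor:opt}
For $1\le m<d$, the map $\Opt_m$ has height $\binom dm$. The best probability of identifying $\Opt_m(D_P)$ that can be guaranteed is therefore $1/\binom dm$.
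\end{corollary}

\subsection{An unknown number of features}

A profile $q$ has \emph{relevant set} $S\in\N$ if $q(T)=0$ holds exactly for the sets $T\supseteq S$. Let $E_S$ be the set of such profiles. For binary labels, $S$ is the unique Markov boundary of $Y$. The false discovery rate of an estimate $\hat S$ is $\E[|\hat S\setminus S|/\max\{|\hat S|,1\}]$, and its power is $\E|\hat S\cap S|/|S|$.

\begin{corollary}\label{cor:relevant}
Consider guarantees that hold asymptotically for each $P\in\PP$ that has a relevant set $S$.
\begin{enumerate}
\item[(a)] Suppose $S$ is known to lie in a nonempty family $\Fam\subseteq\N$, whose longest chain under inclusion has $h$ members. The best coverage with $\ell$ candidate sets is $\min\{1,\ell/h\}$. In particular, consistent recovery is possible if and only if $\Fam$ is an antichain, and for $\Fam=\N$ the best probability of recovery is $1/d$.
\item[(b)] If $S$ can be recovered consistently with the help of side information that is a function of $P$, then this function takes at least $d$ values. The size $m=|S|$ takes $d$ values and suffices.
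\item[(c)] If the false discovery rate must be at most $\alpha\in[0,1]$, then the best power that can be guaranteed is $\min\{1,\alpha+1/d\}$.
\end{enumerate}
\end{corollary}

By part (a), drawing $m$ uniformly from $[d]$ and then running CCM gives the optimal worst-case probability of recovery. No way of choosing $m$ from the data has a better universal guarantee.

The difficulty is not caused by insisting on an excess error of exactly zero. Given a tolerance $\tau$, let $m_\tau(q)=\min\{|T|:T\in\N,\ q(T)\le\tau\}$.

\begin{corollary}\label{cor:tolerance}
For every $\tau\in[0,1)$, the map $m_\tau$ has height $d$. No procedure guarantees a higher probability of finding $m_\tau(D_P)$ than a uniform guess from $[d]$, and no list of $d-1$ sizes contains it with probability tending to one for every $P\in\PP$.
\end{corollary}

\subsection{Regular distributions}

The laws used for Theorem~\ref{thm:flags} have strongly dependent features. For tasks about the relevant set, much milder laws suffice. Let $W$ be the Banach algebra of real functions on $\R^d$ that have period one in each coordinate and an absolutely convergent Fourier series, with norm $\|f\|_W=\sum_{\nu\in\mathbb Z^d}|\hat f(\nu)|$. Its members are continuous, and $\|f\|_\infty\le\|f\|_W$. For $\kappa\in(0,1)$, let $\PP_\kappa$ consist of the laws with $Y\in\{-1,1\}$ whose feature density $p$ and regression function $\eta(x)=\E[Y\mid X=x]$ satisfy
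\begin{align}\label{eq:regular}
\|p-1\|_W<\kappa\quad\text{and}\quad\|\eta\|_W<\kappa ,
\end{align}
with $\eta$ nonconstant. Since $p>0$, each such law has a relevant set, namely the set of coordinates on which $\eta$ depends.

\begin{theorem}\label{thm:regular}
Let $\kappa\in(0,1)$ and $\Fam\subseteq\N$. If a procedure solves a task $(E_S,\Gamma_S)_{S\in\Fam}$ for the laws in $\PP_\kappa$, then a plug-in rule solves it for the whole classification model. Hence Corollary~\ref{cor:relevant} holds with $\PP_\kappa$ in place of $\PP$.
\end{theorem}

Each of these regression functions lies in the RKHS of some bounded, continuous, translation-invariant kernel: take the kernel with Fourier coefficients $|\hat\eta(\nu)|+2^{-\|\nu\|_1}$. It matters that this kernel is unknown. Suppose that $\eta$ lies in the RKHS of the kernel actually used, and put $r_n=\varepsilon_n+1/(\varepsilon_n\sqrt n)$. The proof of Lemma~\ref{lem:ccm} then gives $\hat D_n(T)=O_P(r_n)$ for $T\supseteq S$, so keeping the features $j$ with $\hat D_n([d]\setminus\{j\})>\sqrt{r_n}$ recovers $S$.

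\section{Conclusion}

We characterized the universal guarantees available for finite decision problems about the excess prediction errors of nonempty feature subsets. A task can be solved exactly when its requirements are compatible along every flag, and a fixed function of the conditional covariance scores then solves it. For the consistency theorem of CCM, the knowledge of $m$ can be replaced by the knowledge of any antichain containing the relevant set, and by no other family of nonempty sets. Its conclusion cannot be strengthened to convergence. These results concern fixed $d$ and squared error, and they do not address the cost of optimizing the scores.

\clearpage
\appendix

\section{Appendix}

We prove the two lemmas first. We then construct the hard distributions and derive the remaining results.

\subsection{Proof of Lemma~\ref{lem:ccm}}

Let $\var_n$ denote empirical variance. By the representer theorem,
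\[
\hat\Q_n(T)=\min_{f\in H_T}\big\{\var_n(Y-f(X))+\varepsilon_n\|f\|_{H_T}^2\big\}.
\]
Let $J_n(T)$ be the same minimum with $\var$ in place of $\var_n$. The density assumption gives $J_n(T)\to\Q_P(T)$. If $f=\E[Y\mid X_T=\cdot\,]$ lies in $H_T$, then moreover $0\le J_n(T)-\Q_P(T)\le\varepsilon_n\|f\|_{H_T}^2$.

Write $\var(Y-f(X))=\var Y-2\langle f,c\rangle+\langle f,\Sigma f\rangle$, where $c\in H_T$ is the cross-covariance and $\Sigma$ is the covariance operator. The kernel is bounded and $\E Y^2<\infty$. By Chebyshev's inequality, the empirical versions of $c$ and $\Sigma$ therefore have errors $O_P(n^{-1/2})$, in the $H_T$ and Hilbert--Schmidt norms respectively. Comparison with $f=0$ shows that both minimizers have squared norm $O_P(1/\varepsilon_n)$. Hence
\[
\hat\Q_n(T)-J_n(T)=\var_nY-\var Y+O_P\big(1/(\varepsilon_n\sqrt n)\big),
\]
which tends to zero in probability. \qed

\subsection{Proof of Lemma~\ref{lem:separation}}

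We prove the following claim by induction on $|J|\ge1$.
\begin{quote}
If $G$ is open and $G\cap\langle\sigma\rangle=\emptyset$ for every ordering $\sigma$ of $J$, then there are open sets $O_j\supseteq E_j\cap G$, for $j\in J$, with empty intersection.
\end{quote}
If $J=\{j\}$, take $O_j=\emptyset$. Otherwise, for $i\in J$ put
\[
G_i=G\setminus\bigcup_\sigma\cl\langle\sigma\rangle ,
\]
where $\sigma$ runs over the orderings of $J\setminus\{i\}$. This set is open, and the hypothesis gives $E_i\cap G\subseteq G_i$. The induction hypothesis applies to $J\setminus\{i\}$ and $G_i$. It gives open sets $O_j^i\supseteq E_j\cap G_i$, for $j\ne i$, with $\bigcap_{j\ne i}O_j^i=\emptyset$.

Let $\rho_i(z)=\min\{1,\dist(z,\R^{\N}\setminus G_i)\}$, and define the open sets
\[
V_i=\Big\{z:\rho_i(z)<\max_{l\in J}\rho_l(z)\Big\},
\qquad
O_j=\bigcap_{i\in J\setminus\{j\}}\big(O_j^i\cup V_i\big).
\]
Take $z\in E_j\cap G$ and $i\ne j$. If $z\in G_i$, then $z\in O_j^i$. If $z\notin G_i$, then $\rho_i(z)=0<\rho_j(z)$, so $z\in V_i$. Thus $O_j\supseteq E_j\cap G$. Now suppose that $z$ lies in every $O_j$, and choose $i$ maximizing $\rho_i(z)$. Then $z\notin V_i$, so $z\in O_j^i$ for every $j\ne i$, which is impossible. This proves the claim.

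Apply the claim with $G=\R^{\N}$ to each nonempty $J\subseteq I$ that cannot be ordered as a flag. For each $i$, intersect the finitely many resulting neighborhoods of $E_i$, taking $\R^{\N}$ if there are none. \qed

\subsection{Construction of the hard distributions}\label{app:construction}

Fix $B>0$, with $B=1$ for classification. An \emph{error function} is a map $e:\N\to(0,B^2)$ with $e(T)\ge e(T')$ whenever $T\subseteq T'$.

\paragraph{Layers and blocks.}
Let $Y$ be uniform on $\{-B,B\}$, let $b=\one\{Y>0\}$, and let $U$ be uniform on $(0,B^2)$ and independent of $Y$. A \emph{layer} with error function $e$ produces one message for each feature, as follows. Put
\[
\U=\{T\in\N:e(T)<U\}.
\]
This family is closed under taking supersets. Given $(U,Y)$, draw vectors $s_T\in\{0,1\}^d$ independently for $T\in\N$. If $T\notin\U$, the vector $s_T$ is uniform. If $T\in\U$, it is uniform subject to
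\[
\sum_{j\in T}s_{T,j}\equiv b\pmod 2 .
\]
The message for feature $j$ consists of the indicator vector of $\U$ and the bits $(s_{T,j})_{T\in\N}$. It has $2|\N|$ bits.

Now take $r\ge1$ layers, with error functions $e_1,\dots,e_r$, that use the same $(U,Y)$ and are conditionally independent given it. Assign them disjoint sets of $2|\N|$ binary digit positions. Define $X_j\in[0,1)$ by writing the messages for feature $j$ in these positions and independent fair bits in all other positions. We call the resulting law $\beta$ of $(X,Y)$, together with this description, a \emph{block}. Its error function is $e=\min_ie_i$. It has a density with respect to the product of Lebesgue and counting measure, and this density is at most $2^{2|\N|dr}$.

\begin{lemma}\label{lem:block}
A block $\beta$ with error function $e$ satisfies $\Q_\beta(T)=e(T)$ for all $T\in\N$.
\end{lemma}

\begin{proof}
Since $T$ is nonempty, $X_T$ determines the families $\U_1,\dots,\U_r$ of all the layers. It therefore determines whether $e(T)<U$. On that event $T$ lies in some $\U_i$, and $X_T$ determines $Y$ through a parity.

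On the complementary event, no subset of $T$ lies in any $\U_i$. Every parity constraint then involves a coordinate outside $T$, so the shares held by the features in $T$ are independent fair bits given $(U,Y)$. As $U$ is independent of $Y$, the conditional law of $Y$ given $X_T$ is uniform on this event. Hence $\Q_\beta(T)=B^2\Pr(U\le e(T))=e(T)$.
\end{proof}

\paragraph{Gluing blocks.}
Let $\omega=(\beta_1,\beta_2,\dots)$ be a sequence of blocks with error functions $e^{(1)},e^{(2)},\dots$. Draw $K=k$ with probability $2^{-k}$, draw $(X',Y)$ from $\beta_K$, and set $X_j=2^{-K}(1+X_j')$ for all $j$. Let $P_\omega$ be the law of $(X,Y)$. Each single feature determines $K$, so Lemma~\ref{lem:block} gives
\begin{align}\label{eq:glue}
\Q_{P_\omega}(T)=\sum_{k\ge1}2^{-k}e^{(k)}(T)\qquad\text{for all }T\in\N .
\end{align}
In particular, $P_\omega\in\PP$.

Let $\pi$ be a finite sequence of blocks and $e$ an error function. Let $\Omega(\pi,e)$ be the nonempty set of sequences that begin with $\pi$ and continue with blocks whose error functions equal $e$. Let $\Omega^+(\pi,e)$ be the larger set in which the later error functions need only be at least $e$ pointwise. For the rest of this subsection, fix a procedure and write $\mu_n(\omega)=\mu_n(P_\omega)$.

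\begin{lemma}\label{lem:hiding}
For every $\omega\in\Omega^+(\pi,e)$ there are $\omega^1,\omega^2,\ldots\in\Omega(\pi,e)$ such that $\mu_n(\omega^l)\to\mu_n(\omega)$ as $l\to\infty$, for each fixed $n$.
\end{lemma}

\begin{proof}
Keep the blocks of $\pi$. To every later block $\beta_k$ of $\omega$, add one layer with error function $e$, in unused positions beyond the $l$th digit. The new block has error function $e$, so the resulting sequence $\omega^l=(\beta_k^l)_k$ lies in $\Omega(\pi,e)$. For each $k$, the label and the first $l$ digits of all features have the same joint law under $\beta_k^l$ as under $\beta_k$. The density of $\beta_k^l$ is bounded uniformly in $l$.

Condition on the values $k_1,\dots,k_n$ of $K$ in the $n$ samples. The laws $\bigotimes_i\beta_{k_i}^l$ and $\bigotimes_i\beta_{k_i}$ have densities bounded uniformly in $l$. Any function of the labels and finitely many digits has the same integral under both once $l$ is large. Such functions are dense in $L^1$ of the dominating measure, which is finite. The integrals of every bounded measurable function therefore converge, and so does the conditional law of the output. Summing over $(k_1,\dots,k_n)$ by dominated convergence completes the proof.
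\end{proof}

\paragraph{States.}
By \eqref{eq:glue}, all laws $P_\omega$ with $\omega\in\Omega(\pi,e)$ have the same profile $q$. We call $(\pi,e)$ a \emph{state with profile $q$} if
\begin{align}\label{eq:ties}
T\subseteq T'\ \text{ and }\ e(T)=e(T')\quad\Longrightarrow\quad q(T)=q(T').
\end{align}
Every $q\in\D$ is the profile of a state. Indeed, choose $B$ with $B^2>\max_Tq(T)$, which $B=1$ satisfies in classification. Then take $\pi$ empty and $e=q+c$, for a constant $0<c<B^2-\max_Tq(T)$.

\begin{lemma}\label{lem:locking}
Let $(\pi,e)$ be a state with profile $q$, and let $\mathcal C$ be a countable family of closed subsets of $\Delta(\A)$. Suppose that for each $\omega\in\Omega(\pi,e)$, some member of $\mathcal C$ contains $\mu_n(\omega)$ for all large $n$. Then there are $C\in\mathcal C$, an integer $N$, and a neighborhood $V$ of $q$ in $\D$ with the following property. For every $q'\in V$ there is a state $(\pi',e')$ with profile $q'$ such that $\Omega^+(\pi',e')\subseteq\Omega^+(\pi,e)$ and
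\[
\mu_n(\omega)\in C\qquad\text{for all }n\ge N\text{ and all }\omega\in\Omega^+(\pi',e').
\]
\end{lemma}

\begin{proof}
Let two sequences be at distance $2^{-k}$ if they first differ at index $k$. This makes $\Omega(\pi,e)$ a complete metric space. If two sequences share their first $k$ blocks, their laws are within $2^{-k}$ in total variation, so their values of $\mu_n$ are within $n2^{-k}$. Thus each $\mu_n$ is continuous. The countably many closed sets
\[
\{\omega\in\Omega(\pi,e):\mu_n(\omega)\in C\text{ for all }n\ge N\},\qquad C\in\mathcal C,\ N\ge1,
\]
cover the space. By the Baire category theorem, one of them has nonempty interior. It then contains $\Omega(\pi',e)$ for some extension $\pi'$ of $\pi$ by blocks with error function $e$. Fix this $C$, $N$ and $\pi'$. Since $C$ is closed, Lemma~\ref{lem:hiding} gives
\begin{align}\label{eq:locked}
\mu_n(\omega)\in C\qquad\text{for all }n\ge N\text{ and all }\omega\in\Omega^+(\pi',e).
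\end{align}

It remains to move the profile. Let $t=2^{-|\pi'|}$ be the total weight of the blocks after $\pi'$. For $q'\in\D$, put
\[
e'(T)=e(T)+\frac{q'(T)-q(T)+\|q'-q\|_\infty}{t}\ \ge\ e(T).
\]
Choose $V$ so small that, for $q'\in V$, we have $\max_Te'(T)<B^2$ and every strict inequality between two values of $e$ also holds for $e'$. If $T\subseteq T'$ and $e(T)=e(T')$, then \eqref{eq:ties} gives
\[
e'(T)-e'(T')=\big(q'(T)-q'(T')\big)/t\ge0 .
\]
So $e'$ is an error function, and \eqref{eq:ties} holds for the pair $(e',q')$. By \eqref{eq:glue}, replacing $e$ by $e'$ after $\pi'$ adds $q'-q$ and a constant to the prediction errors. Since $q([d])=q'([d])=0$, the pair $(\pi',e')$ is a state with profile $q'$. Finally, $\Omega^+(\pi',e')\subseteq\Omega^+(\pi',e)\subseteq\Omega^+(\pi,e)$, and \eqref{eq:locked} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:flags}}

\emph{(a) implies (b).}
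Fix a procedure that solves the task, a flag $(i_1,\dots,i_h)$, and $\delta>0$. Let $C_j$ be the closed $\delta$-neighborhood of $\Gamma_{i_j}$ in $\Delta(\A)$. Choose $q_1\in\langle i_1,\dots,i_h\rangle$ and a state $(\pi_1,e_1)$ with profile $q_1$.

Suppose we have a state $(\pi_j,e_j)$ with profile $q_j\in\langle i_j,\dots,i_h\rangle$. Since $q_j\in E_{i_j}$, Lemma~\ref{lem:locking} applies with $\mathcal C=\{C_j\}$ and gives a neighborhood $V$ of $q_j$. If $j<h$, then $q_j\in\cl\langle i_{j+1},\dots,i_h\rangle$, so we can choose $q_{j+1}\in V\cap\langle i_{j+1},\dots,i_h\rangle$. If $j=h$, take $q_{h+1}=q_h$. The lemma supplies a state $(\pi_{j+1},e_{j+1})$ with profile $q_{j+1}$, such that $\mu_n\in C_j$ on $\Omega^+(\pi_{j+1},e_{j+1})$ for all large $n$.

The sets $\Omega^+(\pi_j,e_j)$ are nonempty and decreasing. For $\omega$ in the last one and $n$ large, we get $\mu_n(\omega)\in C_1\cap\dots\cap C_h$. This intersection is thus nonempty for every $\delta>0$. Compactness of $\Delta(\A)$ gives (b).

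\emph{(b) implies (c).}
Take the open sets of Lemma~\ref{lem:separation}, and let $J(z)=\{i:z\in O_i\}$. Each nonempty set $J$ of this form can be ordered as a flag, so we can choose $\gamma_J\in\bigcap_{i\in J}\Gamma_i$. Choose $\gamma_\emptyset$ arbitrarily, and define the Borel map $g(z)=\gamma_{J(z)}$. Then $g(z)\in\Gamma_i$ for all $z\in O_i$. If $D_P\in E_i$, convexity of $\Gamma_i$ and Lemma~\ref{lem:ccm} give
\[
\dist\big(\E\,g(\hat D_n),\Gamma_i\big)\le P(\hat D_n\notin O_i)\to0 .
\]

That (c) implies (a) is immediate. \qed

\subsection{Proof of Theorem~\ref{thm:complete} and Corollaries~\ref{cor:continuous} and~\ref{cor:list}}

\emph{Theorem~\ref{thm:complete}.}
Round each entry of $L(\cdot,q)$ down to a multiple of $\delta/2$, obtaining a vector $u_q\in\R^{\A}$. Round $R(q)$ up to a multiple $r_q$ of $\delta/2$. Only finitely many pairs $(u,r)$ occur. For each of them, put
\[
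E_{u,r}=\{q\in\D:(u_q,r_q)=(u,r)\},
\qquad
\Gamma_{u,r}=\Big\{\mu\in\Delta(\A):\sum_a\mu(a)u(a)\le r\Big\}.
\]
If $D_P\in E_{u,r}$, every limit point of $\mu_n(P)$ for the given procedure lies in $\Gamma_{u,r}$. These sets are therefore nonempty, and the procedure solves the task they define. By Theorem~\ref{thm:flags}, so does a plug-in rule. Its asymptotic risk at $q$ is at most $r_q+\delta/2\le R(q)+\delta$.

\emph{Corollary~\ref{cor:continuous}.}
Suppose $F$ is continuous. Project $\hat D_n$ onto the closed convex set $\cl\D$ and apply $F$, extended by zero outside $\D$. This estimator is consistent because $\D$ is relatively open in $\cl\D$.

Suppose instead that $F$ is discontinuous at $q$. For some $\delta>0$, the point $q$ lies in the closure of $E_2=\{q'\in\D:|F(q')-F(q)|>2\delta\}$. With $E_1=\{q\}$, the pair $(1,2)$ is a flag. Given a consistent estimator $\hat F_n$, output $1$ if $|\hat F_n-F(q)|\le\delta$ and $2$ otherwise. This solves the task in which $\Gamma_i$ contains only the point mass at $i$, contradicting Theorem~\ref{thm:flags}.

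\emph{Corollary~\ref{cor:list}.}
Let the actions be the lists of at most $\ell$ values, and fix $c\in[0,1]$. For each value $v$, let $E_v$ be its level set, and let $\Gamma_v$ consist of the distributions under which the list contains $v$ with probability at least $c$. For any $k$ distinct values, these probabilities sum to at most $\ell$. A uniformly random subset of $\min\{\ell,k\}$ of the values makes each probability equal to $\min\{1,\ell/k\}$. The $k$ sets $\Gamma_v$ therefore intersect exactly when $c\le\min\{1,\ell/k\}$. Now apply Theorem~\ref{thm:flags}. \qed

\subsection{Proof of Theorem~\ref{thm:oscillation}}

Let $q^\circ(T)=1-|T|/d$, and take a state $(\pi,e)$ with profile $q^\circ$. Suppose that no $P_\omega$ with $\omega\in\Omega(\pi,e)$ has the stated property. Then Lemma~\ref{lem:locking} applies to the countable family of closed sets
\[
C_{T,k}=\{\mu:\mu(T)\le1-1/k\},\qquad |T|=m,\ k\ge1 .
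\]
It returns one set $C_{T,k}$ and a neighborhood $V$ of $q^\circ$. Lower the coordinate $T$ of $q^\circ$ by a small positive amount to obtain $q'\in V$. The lemma gives a law in $\PP$ with profile $q'$ under which $T$ is selected with probability at most $1-1/k$ for all large $n$. Since $\Opt_m(q')=\{T\}$, this contradicts \eqref{eq:consistent}. \qed

\subsection{Proof of Corollaries~\ref{cor:opt}, \ref{cor:relevant} and~\ref{cor:tolerance}}

We construct all flags in the same way. Suppose there are vectors $q,v_1,\dots,v_{h-1}$ and a number $t_0>0$ such that
\begin{align}\label{eq:makeflag}
q+\sum_{l<j}t_lv_l\in E_{i_j}\qquad\text{for all }1\le j\le h\text{ and all }t_1,\dots,t_{j-1}\in(0,t_0).
\end{align}
Letting $t_j\to0$ and using backward induction on $j$ shows that these points lie in $\langle i_j,\dots,i_h\rangle$. So $(i_1,\dots,i_h)$ is a flag. In the other direction, consecutive members of any flag satisfy $E_{i_j}\cap\cl E_{i_{j+1}}\neq\emptyset$.

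\emph{Corollary~\ref{cor:opt}.}
A subset that is optimal along a convergent sequence of profiles is optimal in the limit. The values of $\Opt_m$ along a flag are thus strictly decreasing nonempty families, so there are at most $M=\binom dm$ of them. Conversely, list the subsets of size $m$ as $T_1,\dots,T_M$. Use \eqref{eq:makeflag} with $q=q^\circ$, $v_l(T)=\one\{T=T_l\}$ and $t_0=1/d$. At step $j$, the optimal family is $\{T_j,\dots,T_M\}$. The height is therefore $M$, and Corollary~\ref{cor:list} applies.

\emph{Corollary~\ref{cor:relevant}.}
If $q\in E_S\cap\cl E_{S'}$, then $q(S')=0$ and so $S\subseteq S'$. Conversely, let $S_1\subsetneq\dots\subsetneq S_h$. Then \eqref{eq:makeflag} holds with $q(T)=\frac12\one\{T\not\supseteq S_1\}$, $v_l(T)=\one\{T\not\supseteq S_{l+1}\}$ and $t_0=1/(2d)$. Hence the flags of the sets $E_S$ are exactly the increasing chains. Part (a) now follows from Corollary~\ref{cor:list}.

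For part (b), suppose the side information takes $\ell$ values. Running the method once with each value gives a list of at most $\ell$ sets with coverage one, so $\ell\ge d$ by part (a). The size $m$ suffices because the sets of size $m$ form an antichain.

For part (c), let $\Gamma_S$ consist of the laws of $\hat S$ that have false discovery rate at most $\alpha$ and power at least $c\in[0,1]$ when the relevant set is $S$. When $S=\{1\}$, the false discovery proportion is at least $(|\hat S|-1)/d$. Any law in $\Gamma_{\{1\}}\cap\Gamma_{[d]}$ therefore satisfies
\[
c\le\E|\hat S|/d\le\alpha+1/d .
\]
Conversely, given a chain, fix an element $j$ of its smallest member. Output $[d]$ with probability $\lambda=\min\{1,\alpha d/(d-1)\}$, and $\{j\}$ otherwise. For each member of the chain, the false discovery rate is at most $\lambda(d-1)/d\le\alpha$. The power is at least $\lambda+(1-\lambda)/d=\min\{1,\alpha+1/d\}$. Theorem~\ref{thm:flags} gives the claim.

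\emph{Corollary~\ref{cor:tolerance}.}
The map $m_\tau$ takes at most $d$ values. Use \eqref{eq:makeflag} with $q(T)=\tau\one\{T\ne[d]\}$, $v_l(T)=\one\{|T|\le l\}$ and $t_0=(1-\tau)/d$. At step $j$, the profile exceeds $\tau$ exactly on the sets of size less than $j$. Thus $(1,\dots,d)$ is a flag, and Corollary~\ref{cor:list} applies. \qed

\subsection{Proof of Theorem~\ref{thm:regular}}

The flags of the sets $E_S$ are the increasing chains. By Theorem~\ref{thm:flags}, it suffices to show that $\bigcap_j\Gamma_{S_j}\ne\emptyset$ for every chain $S_1\subsetneq\dots\subsetneq S_h$ in $\Fam$. We use a pair of matched oscillations, as in~\cite{sutherland2026conditional}, arranged so that they imitate a whole open set of laws.

Let $\Theta$ be the set of pairs $(p,\eta)\in W\times W$ that satisfy $\int p=1$ and \eqref{eq:regular}, with the norm topology. All integrals are over $[0,1]^d$. A pair determines the joint density $p(x)(1+y\eta(x))/2$, so each $\mu_n$ is continuous on $\Theta$. Let $W_S\subseteq W$ be the closed subspace of functions of $x_S$. Let $\Theta_S$ consist of the pairs in $\Theta$ for which $\eta$ depends on exactly the coordinates in $S$. Dependence on a coordinate is witnessed by a nonzero Fourier coefficient. So $\Theta_S$ is an open subset of the complete metric space $\{p\in W:\int p=1\}\times W_S$.

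Fix $\delta>0$, and let $C_S$ be the closed $\delta$-neighborhood of $\Gamma_S$. We claim the following.
\begin{quote}
If $S\in\Fam$ and an open set $V\subseteq\Theta$ meets $\Theta_S$, then there are an integer $N$ and an open set $V'\subseteq V$ that meets $\Theta_S$, such that $\mu_n\in C_S$ on all of $V'$ for every $n\ge N$.
\end{quote}

The Baire space $V\cap\Theta_S$ is covered by the relatively closed sets on which $\mu_n\in C_S$ for all $n\ge N$, as $N$ varies. One of them has nonempty interior. Hence there are $N$, a pair $(p,\eta)\in V\cap\Theta_S$, and $a>0$ such that every pair $(\tilde p,\tilde\eta)\in W\times W_S$ with
\begin{align}\label{eq:ball}
\textstyle\int\tilde p=1,\qquad\|\tilde p-p\|_W\le a,\qquad\|\tilde\eta-\eta\|_W\le a
\end{align}
lies in $V\cap\Theta_S$ and has $\mu_n\in C_S$ for all $n\ge N$.

For $(p',\eta')\in\Theta$, put $u=2p'(\eta'-\eta)/a\in W$. Let $V'$ be the set of pairs in $V$ with $\|p'-p\|_W+\|u\|_W<a$. It is open and contains $(p,\eta)$. Fix $(p',\eta')\in V'$ and $i\in S$. For integers $k\ge1$, let $c_k(x)=\cos(2\pi kx_i)$ and
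\[
p_k=p'+uc_k-\int uc_k,
\qquad
\eta_k=\eta+ac_k\in W_S .
\]
We have $\|c_k\|_W=1$, and removing the constant Fourier coefficient does not increase the norm. So $(p_k,\eta_k)$ satisfies \eqref{eq:ball}.

By the Riemann--Lebesgue lemma, $c_k\to0$ and $c_k^2\to1/2$ in the weak-$*$ topology of $L^\infty$. In that topology, it follows that
\[
p_k\to p'
\qquad\text{and}\qquad
p_k\eta_k\to p'\eta+au/2=p'\eta' .
\]
The joint densities of $(p_k,\eta_k)$ are uniformly bounded and converge weak-$*$ to that of $(p',\eta')$. The same holds for their $n$-fold products, because sums of product functions are dense in $L^1$. Thus $\mu_n(p_k,\eta_k)\to\mu_n(p',\eta')$ for each $n$. Since $C_S$ is closed, the claim follows.

An open set that meets $\Theta_S$ also meets $\Theta_{S'}$ for every $S'\supseteq S$, since we can add a small multiple of $\sum_{i\in S'\setminus S}\cos(2\pi x_i)$ to $\eta$. Starting from $V=\Theta$, we may therefore apply the claim to $S_1,\dots,S_h$ in turn. On the final nonempty open set, $\mu_n\in\bigcap_jC_{S_j}$ for all large $n$. Letting $\delta\to0$ and using compactness gives $\bigcap_j\Gamma_{S_j}\ne\emptyset$.

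The lower bounds in Corollary~\ref{cor:relevant} all come from tasks of this form, so they hold for $\PP_\kappa$. The upper bounds hold because $\PP_\kappa$ is contained in the classification model. \qed

\end{document}
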